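# Capacity of the covariance perceptron for arbitrary labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical perceptron with $m$ weights stores a random labelling of about $2m$ patterns, but it stores every labelling of only $m$ patterns. We ask whether the covariance perceptron has a similar gap. We take the random patterns of Dahmen, Gilson and Helias, a fixed number $n$ of outputs, $m\to\infty$ inputs, and margins bounded away from zero. Capacities are taken right-continuous in the margin. For a single readout ($n=2$) we prove that there is no gap: the capacity for all labellings equals the capacity for a random labelling. At small margin it exceeds $2.188$ patterns per synapse, a load at which the classical perceptron fails on almost every labelling. For general $n$, the capacity for all labellings is the infimum of the random-label capacities over the frequencies of the output words. These frequencies matter when $n\ge3$. If the input cross-covariances vanish as $m\to\infty$, the ratio of the two capacities is at most $4(n-1)/n^2$ in the limit of large margin. The proofs use the sign symmetry of the bilinear mapping and do not require the value of the capacity.

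## 1 Introduction

Two numbers describe how much a classical perceptron can memorize. With $m$ weights it realizes all labellings of $m$ patterns in general position, and it never realizes all labellings of more. If only a random labelling is required, the limit rises to $2m$ [1, 2]. In between, most tasks are solvable, but someone who has seen the patterns can name one that is not.

For random patterns the first number is called the typical Vapnik–Chervonenkis dimension. It is hard to obtain from statistical mechanics, because a single exceptional labelling among exponentially many decides its value. Mertens and Engel [3] explain why replica calculations have difficulty with it. For networks with binary weights they found numerically that it lies below the storage capacity. Recent rigorous formulas for the perceptron free energy [4] also concern a typical task.

The covariance perceptron [5] classifies time series by the covariances of the outputs of a linear network. Its mapping is bilinear in the weights. Dahmen, Gilson and Helias [6] calculated its capacity for independent random labels in replica-symmetric theory. For a single readout they predicted four patterns per synapse, and numerically they reached about three. To our knowledge, its capacity for arbitrary labels has not been studied.

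Here we show that, for a single readout, choosing the labels after seeing the patterns does not lower the capacity at any non-vanishing margin, up to possible jumps of the capacity curve. We also prove that at small margin this common capacity is above two patterns per synapse. With several readouts, an adversary gains only by choosing how often each output word occurs. For weak input covariances and large margins this gain is real: giving all readouts the same label is harder than giving them independent labels.

The proof draws on two ideas from spin glasses. Chatterjee [7], and Chen, Kim and Sen [8], derived disorder chaos in short-range and diluted models from the fact that sign symmetry forces the expansion of a two-spin correlation to contain connecting paths. In our model all inputs are adjacent, so we add a fourth-moment estimate. Chaos yields many nearly orthogonal near-optimal states [9]. Subag [10] observed that averaging over such states improves concentration, and Huang and Sellke [11] used them to obtain superexponential large deviations for spherical spin glasses. We develop this argument for discrete patterns and then restore the hard constraints.

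## 2 Model

The network has $m$ inputs, $n\ge2$ outputs and a weight matrix $W$ with rows $w_1,\dots,w_n$. It maps an input covariance $P$ to $Q=WPW^{\mathrm T}$. The $N=n(n-1)/2$ entries of $Q$ above the diagonal are the readouts. The patterns are

$$P^r=1_m+\sigma\chi^r,\qquad r=1,\dots,p .$$

Each $\chi^r$ is symmetric with zero diagonal. The entries $\chi^r_{kl}$, $k<l$, are independent with a fixed law $\nu$ that is symmetric, has variance one and has finite support in $[-B,B]$. The ensemble of [6], with density $f$ and magnitude $c$, has entries $0,\pm f^{-1/2}$ and $\sigma=\sqrt{fc^2}$.

We allow $\sigma=\sigma_m>0$ either to be constant or to tend to zero. The second case includes small multiples of $m^{-1/2}$, for which the patterns are positive definite with high probability by (3) below. "With high probability" means with probability tending to one as $m\to\infty$, with $n$ and $\nu$ fixed.

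We measure the readouts in units of $\sigma$:

$$h^r_{ij}(W)=Q^r_{ij}/\sigma=\sigma^{-1}\,w_i\cdot w_j+w_i^{\mathrm T}\chi^r w_j. \tag{1}$$

We call the first term the bias. A *labelling* $\zeta$ assigns a *word* $\zeta^r\in\{\pm1\}^N$ to each pattern. It is *stored with margin* $\kappa$ if some $W$ with unit rows satisfies $\zeta^r_{ij}h^r_{ij}(W)\ge\kappa$ for all $r$ and $i<j$. Our $\kappa$ is the rescaled margin $\bar\kappa$ of [6].

**Scenario 1: Random labels.** The words are drawn independently from a distribution $\omega$, independently of the patterns. For $\kappa\ge0$, let $\alpha_\omega(\kappa)$ be the supremum of the loads $\alpha$ such that, for some fixed $\kappa'>\kappa$, the labelling of $p=\lfloor\alpha m\rfloor$ patterns is stored with margin $\kappa'$ with high probability. For uniform $\omega$, the case treated in [6], we write $\alpha_{\rm rand}$.

**Scenario 2: Arbitrary labels.** We define $\alpha_{\rm all}(\kappa)$ in the same way, but require that with high probability all $2^{Np}$ labellings of the same patterns are stored. Each labelling may use its own weights.

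Clearly $\alpha_{\rm all}\le\alpha_\omega$. The requirement $\kappa'>\kappa$ selects the right-continuous version of a nonincreasing function, so it affects at most countably many $\kappa$. In particular, the capacities at $\kappa=0$ are limits of capacities at small positive margin.

Since the patterns are independent and identically distributed, rearranging a fixed labelling does not change the probability that it is stored. Deleting words cannot lower this probability.

## 3 Theory for the probability of failure on a fixed labelling

To treat all labellings by a union bound, we need failure probabilities below $2^{-Np}$. We measure the errors by the energy

$$\mathcal E_\kappa(W)=\sum_{r}\sum_{i<j}\big(\kappa-\zeta^r_{ij}h^r_{ij}(W)\big)_+^2 .$$

Call a labelling *$\beta$-mixed* if each readout takes each sign at least $\beta m$ times.

**Proposition 1.** *Fix $\bar\alpha,K\ge1$ and $\delta,\theta\in(0,1)$. There is $\varepsilon>0$ such that, for every $\kappa\ge\theta$ and $\beta>0$, the following holds for all large $m$ and all $\beta$-mixed labellings $\zeta$ of length $p\le\bar\alpha m$. Suppose that with $m$ inputs*

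$$\mathbb P\Big(\min_{U\text{ with unit rows}}\mathcal E_\kappa(U)\le\varepsilon m\Big)\ge\tfrac14 . \tag{2}$$

*Then with $m'\ge(1+\delta)m$ inputs, $\zeta$ is stored with margin $(\kappa-\theta)/(1+\theta)$ with probability at least $1-e^{-Km}$.*

The proof occupies Sections 3.1–3.5. It uses a small number $\tau$, depending only on $n,\nu,\bar\alpha,K,\delta,\theta$, and we set $\varepsilon=\tau^7$. A second small number $\eta$ is chosen afterwards and may also depend on $\kappa$ and $\beta$. Finally $m$ is taken large.

Among the additional inputs we reserve disjoint blocks $I_1,\dots,I_n,J_1,\dots,J_n$, each of size $d=\lfloor\delta m/(2n)\rfloor$. All other additional inputs receive weight zero and are ignored.

### 3.1 Norm of the patterns and size of the bias

Define

$$\Lambda(\chi)=\sup_{|u|=|v|=|\lambda|=1}\sum_r\lambda_r\,u^{\mathrm T}\chi^rv=\sup_{|u|=|v|=1}\Big(\sum_r(u^{\mathrm T}\chi^rv)^2\Big)^{1/2}.$$

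The first supremum is at most four times the maximum over $1/4$-nets of the three spheres. These nets have $e^{O(m)}$ points. Hoeffding's inequality therefore gives $L=L(\nu,\bar\alpha,K)$ such that, for at most $2m$ inputs,

$$\mathbb P\big(\Lambda(\chi)>L\sqrt m\big)\le e^{-(K+1)m}. \tag{3}$$

Suppose that $\Lambda\le L\sqrt m$ and that $U$ has unit rows and $\mathcal E_\kappa(U)\le m$. Let $b_{ij}$ be its biases. At least $\beta m$ patterns have $\zeta^r_{ij}b_{ij}\le0$, and on each of them the error is at least $|b_{ij}|-|u_i^{\mathrm T}\chi^ru_j|$. The triangle inequality gives

$$|b_{ij}|\le b_0:=(1+L)/\sqrt\beta . \tag{4}$$

If $\sigma_m\to0$, we must pass from $\sigma_m$ to $\sigma_{m'}$. We have $UU^{\mathrm T}=1+\sigma_mb$, where $b$ has zero diagonal. Replace $U$ by $(1+\sigma_{m'}b)^{1/2}(1+\sigma_mb)^{-1/2}U$. This matrix has unit rows, has the same biases at the new scale, and differs from $U$ by $o(1)$. Hence $\sqrt{\mathcal E_\kappa}$ changes by $o(\sqrt m)$. From now on $\sigma=\sigma_{m'}$.

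Let $\mathcal U$ be the set of $n\times m$ matrices with unit rows that satisfy (4). Let $\mathcal S$ be the set of pattern families on the first $m$ inputs for which $\Lambda\le L\sqrt m$ and some $U\in\mathcal U$ has $\mathcal E_\kappa(U)\le2\varepsilon m$. By (2) and (3), $\mathbb P(\mathcal S)\ge1/5$.

### 3.2 Sensitivity to resampling

A signed permutation matrix $O$ acts on all patterns by $\chi^r\mapsto O\chi^rO^{\mathrm T}$ and preserves their law. The next lemma says that a rule respecting this symmetry cannot select a direction that survives a small perturbation of the patterns.

**Lemma 1.** *Let $A(\chi)$ be a positive semidefinite $m\times m$ matrix with trace at most $n$, such that $A(O\chi O^{\mathrm T})=OA(\chi)O^{\mathrm T}$ for all signed permutations. Obtain $\chi'$ from $\chi$ by resampling each entry independently with a fixed probability $s>0$. Then, uniformly in $A$ and $p$,*

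$$\mathbb E\,\big\|\mathbb E[A(\chi')\mid\chi]\big\|_F^2\to0 .$$

*Proof.* We use the orthogonal (Efron–Stein) decomposition with respect to the independent entries. Resampling multiplies a component of degree $j$ by $(1-s)^j$. If $D$ is the part of $A$ of degree at most $k$, the quantity in the lemma is at most $\mathbb E\|D\|_F^2+n^2(1-s)^{2k}$. It suffices to show that $\mathbb E\|D\|_F^2\to0$ for fixed $k$.

By hypercontractivity on finite product spaces [12, Ch. 10], every function $\varphi$ of degree at most $k$ satisfies $\|\varphi\|_4\le C\|\varphi\|_2$, with $C=C(k,\nu)$.

On the diagonal, $0\le A_{aa}\le n$ and $\mathbb EA_{aa}\le n/m$. Hence

$$\|D_{aa}\|_2^2=\mathbb E A_{aa}D_{aa}\le C\|A_{aa}\|_{4/3}\|D_{aa}\|_2\le Cn\,m^{-3/4}\|D_{aa}\|_2 .$$

The diagonal thus contributes $O(m^{-1/2})$.

For $a\ne b$, permutation symmetry gives $\|D_{ab}\|_2\le2n/m$. Associate with each component the graph $H$ on the inputs whose edges are the positions of the entries it involves, regardless of the pattern index. This gives an orthogonal sum $D_{ab}=\sum_HD^H_{ab}$ over graphs with at most $k$ edges and no isolated vertices. The terms have two properties.

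* $D_{ab}^H=0$ unless $H$ contains a path from $a$ to $b$. If there is no such path, flip the sign of input $a$ and of all inputs connected to it in $H$. This changes no entry on $H$, but it changes the sign of $D^H_{ab}$.
* If $H$ has $v$ vertices besides $a$ and $b$, then $\|D^H_{ab}\|_4\le Cm^{-1-v/2}$. Indeed, the permutations fixing $a$ and $b$ produce at least $\binom{m-2}{v}$ orthogonal terms of equal $L^2$ norm.

Expand $\mathbb E[D_{12}D_{23}D_{34}D_{41}]$ over quadruples of graphs $H_1,\dots,H_4$. A term vanishes unless every edge that occurs lies in at least two of the graphs. If $u$ vertices outside $\{1,2,3,4\}$ occur in a nonzero term, then $v_1+\dots+v_4\ge2u$.

Equality is impossible. It would force each outside vertex to lie in exactly two graphs, and each of $1,2,3,4$ to lie only in the two graphs whose indices contain it. The two ends of any edge would then lie in the same pair of graphs. This pair would be constant along the path from $1$ to $2$ in $H_1$. But it is $\{H_4,H_1\}$ at vertex $1$ and $\{H_1,H_2\}$ at vertex $2$.

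There are $O(m^u)$ quadruples with a given $u$. Hölder's inequality now gives $|\mathbb E[D_{12}D_{23}D_{34}D_{41}]|\le Cm^{-9/2}$.

Let $D^\circ$ be the off-diagonal part of $D$. In $\mathbb E\operatorname{tr}(D^\circ)^4$, the $O(m^3)$ terms with a repeated index are each $O(m^{-4})$. So $\mathbb E\operatorname{tr}(D^\circ)^4=O(m^{-1/2})$, and

$$\mathbb E\|D^\circ\|_F^2=\mathbb E\operatorname{tr}(AD^\circ)\le n\,\mathbb E\|D^\circ\|_{\rm op}=O(m^{-1/8}).\qquad\square$$

### 3.3 Distributions of weights

Let $\mathcal W$ be the set of matrices $W=(U,\tau F)$, where $U\in\mathcal U$ and the $i$-th row of $F$ has entries $\pm d^{-1/2}$ on $I_i$ and vanishes on the other blocks. The part $F$ does not change the biases and will be needed in Section 3.5. The rows of $W$ are normalized only at the end.

We minimize the energy over distributions of weights that favor no direction. Put $\kappa_1=\kappa-\theta/2$ and

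$$\mathcal M_\eta=\big\{\text{probability measures }\pi\text{ on }\mathcal W:\ \|\mathbb E_\pi W^{\mathrm T}W\|_{\rm op}\le\eta\big\},\qquad \Psi(\chi)=\min_{\pi\in\mathcal M_\eta}\mathbb E_\pi\,\mathcal E_{\kappa_1}(W).$$

The set $\mathcal M_\eta$ is weakly compact. It is nonempty for large $m$, since we may take $F$ uniform and, independently, $U$ uniform with orthonormal rows. We claim that for every fixed $\eta$ and large $m$,

$$\mathbb P\big(\Psi\le C_1\tau^7m\big)\ge1/20, \tag{5}$$

where $C_1$ does not depend on $\tau,\eta,\kappa,\beta$.

For each $\chi\in\mathcal S$ choose a matrix $U_0(\chi)$ as in the definition of $\mathcal S$. Set $U(\chi)=U_0(O\chi O^{\mathrm T})O$, with $O$ a uniformly random signed permutation. Then $U(\chi)\in\mathcal U$ has energy at most $2\varepsilon m$ for the patterns $\chi$. The matrix $A=1_{\mathcal S}\,\mathbb E_O\,U^{\mathrm T}U$ satisfies the hypotheses of Lemma 1.

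Resample the entries among the first $m$ inputs with probability $s=\tau^7$. If $\chi'\in\mathcal S$, put $U=U(\chi')$ and $W=(U,\tau F)$, with independent uniform signs in $F$. Then

$$h^r_{ij}(W;\chi)=h^r_{ij}(U;\chi')+u_i^{\mathrm T}(\chi^r-\chi'^r)u_j+Y^r_{ij},$$

where $Y^r_{ij}$ collects the entries that involve the blocks $I_i$ and $I_j$.

Condition on $\chi'$, $O$ and $F$. The entries of $\chi-\chi'$ are independent, with means $-s\chi'$ and variances at most $4B^2s$. The second moments of the middle terms therefore sum to at most $N(s^2L^2m+8B^2sp)$. Each $Y^r_{ij}$ is a linear form in independent entries, with squared coefficients summing to $2\tau^2+\tau^4$. Hoeffding's inequality gives $\mathbb E(|Y^r_{ij}|-\theta/2)_+^2\le Ce^{-c/\tau^2}$. Altogether,

$$\mathbb E\big[\mathcal E_{\kappa_1}(W;\chi)\,1_{\mathcal S}(\chi')\big]\le C\tau^7m .$$

Now condition on $\chi$ instead, and consider three statements:

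$$\mathbb P(\chi'\in\mathcal S\mid\chi)\ge\tfrac1{10},\qquad \mathbb E[\mathcal E_{\kappa_1}1_{\mathcal S}(\chi')\mid\chi]\le40C\tau^7m,\qquad \|\mathbb E[A(\chi')\mid\chi]\|_{\rm op}\le\tfrac\eta{10}.$$

The first has probability at least $1/10$, because $\mathbb P(\mathcal S)\ge1/5$. The other two each fail with probability at most $1/40$, by Markov's inequality and Lemma 1.

When all three hold, let $\pi$ be the law of $W$ given $\chi$ and the event $\chi'\in\mathcal S$. The matrix $\mathbb E_\pi W^{\mathrm T}W$ is block diagonal, with blocks of norm at most $\eta$ and $\tau^2/d$. So $\pi\in\mathcal M_\eta$, which proves (5) with $C_1=400C$.

### 3.4 Fluctuations over the patterns

**Lemma 2.** *For each real $t$ there is $C_t$, independent of $m$, $\eta$ and $\zeta$, such that for all sufficiently small $\eta$*

$$\mathbb E\,e^{t(\Psi-\mathbb E\Psi)}\le e^{C_t\sqrt\eta\,p}.$$

*Proof.* View $\chi^r$ as the vector of its entries above the diagonal. Then $w_i^{\mathrm T}\chi^rw_j=X^{ij}\cdot\chi^r$, where $X^{ij}_{kl}=w_{ik}w_{jl}+w_{il}w_{jk}$. For $\pi\in\mathcal M_\eta$, the matrix $\Sigma^{ij}=\mathbb E_\pi X^{ij}(X^{ij})^{\mathrm T}$ satisfies

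$$\operatorname{tr}\Sigma^{ij}\le8,\qquad\|\Sigma^{ij}\|_{\rm op}\le4\eta . \tag{6}$$

The first bound follows from $|w_i|^2\le2$. The second follows from $\mathbb E_\pi(w_i^{\mathrm T}Zw_j)^2\le2\,\mathbb E_\pi|Zw_j|^2\le2\eta\|Z\|_F^2$ for symmetric $Z$.

Fix all patterns except the $r$-th, and let $\mathbb E_r$ average over that one. Let $\ell(W)=\sum_{i<j}a_{ij}^2$ be its energy, with $a_{ij}=(\kappa_1-\zeta^r_{ij}h^r_{ij})_+$. Let $\Psi_0$ be the minimum with this pattern omitted, attained at $\pi_0$, and let $\pi_*$ attain $\Psi$. The difference $\Delta=\Psi-\Psi_0$ satisfies

$$0\le\mathbb E_{\pi_*}\ell\le\Delta\le\mathbb E_{\pi_0}\ell\le2N(\kappa+b_0)^2+2\sum_{i<j}\chi^r\cdot\Sigma^{ij}(\pi_0)\chi^r . \tag{7}$$

Hoeffding's lemma gives $\mathbb E_re^{z\cdot\chi^r}\le e^{B^2|z|^2/2}$. Averaging over a Gaussian $z$ of covariance $2\Sigma$ shows that

$$\mathbb E_re^{\chi^r\cdot\Sigma\chi^r}\le\det(1-2B^2\Sigma)^{-1/2}\le e^{2B^2\operatorname{tr}\Sigma}\qquad\text{if }0\preceq\Sigma\preceq(4B^2)^{-1}.$$

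The measure $\pi_0$ does not depend on $\chi^r$. Hence (6) and (7) give $\mathbb E_r\Delta\le C$ and, for small $\eta$, $\mathbb E_re^{2|t|\Delta}\le e^{C|t|}$.

Next we show that the variance of $\Delta$ is small. Let $\Delta^{(e)}$ be its value after entry $e$ is resampled. We use $\pi_*$ as a trial measure, together with $(x+y)_+^2\le x_+^2+2x_+y+y^2$, and obtain

$$\Delta^{(e)}-\Delta\le\sum_{i<j}\Big(4B\,\big|\mathbb E_{\pi_*}a_{ij}X^{ij}_e\big|+4B^2\,\Sigma^{ij}_{ee}(\pi_*)\Big).$$

By Cauchy–Schwarz and (6), $|\mathbb E_{\pi_*}a_{ij}X^{ij}|^2\le4\eta\,\mathbb E_{\pi_*}a_{ij}^2$ and $\sum_e(\Sigma_{ee}^{ij})^2\le32\eta$. The Efron–Stein inequality and (7) yield

$$\operatorname{Var}_r\Delta\le\sum_e\mathbb E_r(\Delta^{(e)}-\Delta)_+^2\le C\eta\,(1+\mathbb E_r\Delta)\le C'\eta .$$

We have $\Psi-\mathbb E_r\Psi=\Delta-\mathbb E_r\Delta$. The inequality $e^x\le1+x+|x|e^{|x|}$ and Cauchy–Schwarz then give

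$$\mathbb E_re^{t(\Psi-\mathbb E_r\Psi)}\le1+C_t\sqrt\eta,$$

uniformly in the other patterns. By Jensen's inequality, the same conditional bound holds for each increment of the martingale that reveals the patterns one at a time. Multiplying the $p$ bounds proves the lemma. $\square$

Take $t=\pm(K+3)\tau^{-7}$, and choose $\eta$ so small that Lemma 2 applies and $C_t\sqrt\eta\,\bar\alpha\le1$. Then $|\Psi-\mathbb E\Psi|\le\tau^7m$ except with probability $e^{-(K+1)m}$. By (5), $\mathbb E\Psi\le(C_1+1)\tau^7m$. For small $\tau$ we conclude that, with probability at least $1-e^{-(K+1)m}$,

$$\text{some }W\in\mathcal W\text{ has }\mathcal E_{\kappa_1}(W)\le\tau^6m . \tag{8}$$

### 3.5 Removal of the remaining errors

We use convex duality and a net for compressible vectors in the manner of [13]. Duality is also used to pass from approximate to exact feasibility in ellipsoid fitting [14].

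Choose $W$ as in (8), without looking at entries that involve $J_1,\dots,J_n$. Let $a^r_{ij}$ be its errors at margin $\kappa_1$, and extend $a$ and $\zeta$ symmetrically in $i,j$. For $j=1,\dots,n$ in turn, we add to row $j$ a vector $v_j$ supported on $J_j$, with $|v_j|\le\tau$. This leaves the biases unchanged. It changes the readouts $(h^r_{ij})_{i\ne j,\,r}$ by $Mv_j$, where

$$M_{(i,r),l}=\sum_kw_{ik}\chi^r_{kl},\qquad l\in J_j,$$

and the $w_i$ are the current rows. The pattern entries in $M$ have not been used before, so the $d$ columns of $M$ are conditionally independent. On the event $\Lambda\le L\sqrt m$ we have $\|M\|_{\rm op}\le L\sqrt{2nm}$. We show that on this event, except with probability $e^{-(K+1)m}$,

$$|M^{\mathrm T}\lambda|+\|\lambda\|_1\ge\tau^2\sqrt m\,|\lambda|\qquad\text{for all }\lambda . \tag{9}$$

It suffices to treat unit vectors with $\|\lambda\|_1\le\tau^2\sqrt m$. Such a vector is within $\tau^{3/2}$ of its restriction to its $\lceil\tau m\rceil$ largest coordinates. It is therefore within $2\tau^{3/2}$ of a point $\lambda'$, with $1/2\le|\lambda'|\le1$, of a fixed net of size

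$$2^{np}(3\tau^{-3/2})^{\lceil\tau m\rceil}\le e^{C_2m}.$$

For $m\ge1/\tau$, the constant $C_2$ does not depend on $\tau$.

In one coordinate of $M^{\mathrm T}\lambda'$, the entries $\chi^r_{kl}$ with $k\in I_i$, $i\ne j$, have coefficients $\pm\tau\lambda'_{ir}/\sqrt d$. The squares of these coefficients sum to $\tau^2|\lambda'|^2$. Condition on all other entries. By the Berry–Esseen theorem, the coordinate has modulus at most $\tau^{5/4}$ with probability at most $C(\tau^{1/4}+d^{-1/2})\le2C\tau^{1/4}$. Thus, for small $\tau$,

$$\mathbb P\big(|M^{\mathrm T}\lambda'|\le\tau^{5/4}\sqrt{d/2}\big)\le2^d(2C\tau^{1/4})^{d/2}\le e^{-(C_2+K+1)m}.$$

After a union bound over the net,

$$|M^{\mathrm T}\lambda|\ge\tau^{5/4}\sqrt{d/2}-2\tau^{3/2}L\sqrt{2nm}\ge\tau^2\sqrt m ,$$

again for small $\tau$. This proves (9).

The left side of (9) is the support function of the convex set $\{Mv+z:|v|\le1,\ \|z\|_\infty\le1\}$. So for every $y$ with $|y|\le\tau^3\sqrt m$ there is a $v_j$ with $|v_j|\le\tau$ and $\|Mv_j-y\|_\infty\le\tau$. By (8) we may take $y_{ir}=\frac12\zeta^r_{ij}a^r_{ij}$.

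Readout $ij$ is corrected twice, at steps $i$ and $j$. At the end, for small $\tau$,

$$\zeta^r_{ij}h^r_{ij}\ge\kappa_1-2\tau\ge\kappa-\theta,\qquad|w_i|^2\le1+2\tau^2\le1+\theta .$$

Normalizing the rows gives the stated margin. The total failure probability is at most $(n+2)e^{-(K+1)m}\le e^{-Km}$. This proves Proposition 1. $\square$

**Corollary 1.** *Let $\kappa'>\kappa\ge0$ and $p_1/m\to\alpha_1>0$. Suppose that for each $\varepsilon>0$ and all large $m$, every labelling of length $p_1$ satisfies (2) at margin $\kappa'$. Then $\alpha_{\rm all}(\kappa)\ge\alpha_1$.*

*Proof.* Let $\alpha<\alpha_1$. Choose $\delta$ and $\theta$ with $(1+\delta)\alpha<\alpha_1$ and $(\kappa'-\theta)/(1+\theta)>\kappa$. Given $m'$, put $m=\lfloor m'/(1+\delta)\rfloor$. By appending all-plus and all-minus words, we extend any labelling of length $\lfloor\alpha m'\rfloor$ to a $\beta$-mixed one of length $p_1$, with $\beta>0$ fixed. Apply Proposition 1 with $K>N\alpha_1$ and sum over the labellings. $\square$

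## 4 Results

### Labels affect the capacity only through the frequencies of the words.

**Theorem 1.** *Let $n\ge2$ and $\kappa\ge0$. If $\omega$ has full support and $\alpha<\alpha_\omega(\kappa)$, there are $\delta>0$ and $\kappa''>\kappa$ with the following property. With high probability, every labelling of $\lfloor\alpha m\rfloor$ patterns in which each word $z$ has frequency at most $(1+\delta)\omega_z$ is stored with margin $\kappa''$. Moreover,*

$$\alpha_{\rm all}(\kappa)=\inf_\omega\alpha_\omega(\kappa).$$

*Proof.* Choose $\alpha<\alpha_1<\alpha_\omega(\kappa)$, a margin $\kappa'>\kappa$ that is achieved at load $\alpha_1$, and $\delta<1$ with $(1+\delta)^2\alpha<\alpha_1$. For a network with $m'$ inputs, put $p=\lfloor\alpha m'\rfloor$ and $m=\lfloor m'/(1+\delta)\rfloor$. Let $\zeta^*$ contain each word $z$ exactly $\lceil(1+\delta)\omega_zp\rceil$ times. It is $\beta$-mixed for a fixed $\beta>0$.

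By the law of large numbers, a random labelling of length $\lfloor\alpha_1m\rfloor$ contains a rearrangement of $\zeta^*$ with high probability. So with $m$ inputs, $\zeta^*$ is stored with margin $\kappa'$ with high probability. By Proposition 1, with $m'$ inputs it is stored with a margin $\kappa''>\kappa$ except with probability $e^{-Km}$, for any fixed $K$. Every labelling in the statement is a rearranged part of $\zeta^*$. A union bound proves the first claim.

If $\alpha<\alpha_1<\inf_\omega\alpha_\omega(\kappa)$, the same $\delta$ works for all $\omega$. The open sets $\{\omega':\omega'_z<(1+\delta)\omega_z\text{ for all }z\}$, with $\omega$ of full support, cover the simplex. A finite subcover gives $\alpha_{\rm all}(\kappa)\ge\alpha$. $\square$

### A single readout stores every labelling up to its random-label capacity.

**Theorem 2.** *For $n=2$ and every $\kappa\ge0$,*

$$\alpha_{\rm all}(\kappa)=\alpha_{\rm rand}(\kappa).$$

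*Proof.* Let $0<\alpha_1<\alpha_{\rm rand}(\kappa)$ and $p_1=2\lfloor\alpha_1m/2\rfloor$. Let $\zeta^0$ have $p_1/2$ labels of each sign. As in the previous proof, $\zeta^0$ is stored with some margin $\kappa'>\kappa$ with high probability.

Replacing $w_1$ by $-w_1$ reverses all readouts and the bias, and $-\zeta^0$ is a rearrangement of $\zeta^0$. So with probability at least $1/2-o(1)$, there is a solution for $\zeta^0$ with bias $b\ge0$.

Now turn some negative labels into positive ones, and replace the corresponding $\chi^r$ by $-\chi^r$. This preserves the law of the patterns. With $g=w_1^{\mathrm T}\chi^rw_2$, the old constraint $-b-g\ge\kappa'$ implies the new constraint $b-g\ge\kappa'$. Every labelling with at least $p_1/2$ positive labels is therefore stored with probability at least $1/2-o(1)$. The remaining labellings follow by reversing $w_1$. Corollary 1 completes the proof. $\square$

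### A single readout stores every labelling of more than two patterns per synapse.

**Theorem 3.** *For $n=2$,*

$$\alpha_{\rm all}(0)\ge\alpha_*:=\frac{\Gamma(1/4)^4}{4\pi^2}=4.3768\ldots$$

*Proof.* Let $0<\alpha_1<\alpha_*$. Lemmas 3 and 4 in the Appendix give $\kappa'>0$ such that $\mathbb E\min\mathcal E_{\kappa'}=o(m)$, uniformly over labellings of length $\lfloor\alpha_1m\rfloor$. Apply Markov's inequality and Corollary 1. $\square$

The network has $2m$ synapses, so this is more than $2.188$ patterns per synapse. The classical values are one for all labellings and two for a random labelling. Theorem 3 thus proves, at small margin, that the synergy between the two weight vectors predicted in [6] exists, and that it holds for arbitrary labels.

### With three or more outputs, repeated labels are harder than independent labels at large margin.

**Theorem 4.** *Let $n\ge2$ and $\sigma_m\to0$. Then*

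$$\alpha_{\rm all}(\kappa)\le\frac{16}{n^2\kappa^2}\quad\text{for all }\kappa>0,\qquad\qquad\liminf_{\kappa\to\infty}\kappa^2\alpha_{\rm rand}(\kappa)\ge\frac4{n-1}.$$

*Hence $\limsup_{\kappa\to\infty}\alpha_{\rm all}/\alpha_{\rm rand}\le4(n-1)/n^2$, which is less than one for $n\ge3$.*

*Proof.* Give all readouts the same label, $\zeta^r_{ij}=(-1)^r$, and let $p=\lfloor\alpha m\rfloor$. By (3) and (4), with high probability every solution has $WW^{\mathrm T}=1+O(\sigma_m)$.

Put $S=\sum_r(-1)^r\chi^r$. With high probability the entries of $S/\sqrt p$ equal their truncations at $\log m$. A symmetric matrix with independent symmetrically distributed entries, of variance at most one and bounded by $\log m$, has norm at most $(2+o(1))\sqrt m$ with high probability [15, Cor. 3.12]. So $\|S\|_{\rm op}\le(2+o(1))\sqrt{mp}$.

Let $T$ be the $n\times n$ matrix with zero diagonal and ones elsewhere. The moduli of its eigenvalues sum to $2(n-1)$. Adding all constraints gives

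$$Np\,\kappa\le\tfrac12\operatorname{tr}\big(TWSW^{\mathrm T}\big)\le(n-1)(2+o(1))\sqrt{mp}.$$

This is the upper bound. The lower bound is proved in Section 6.3. $\square$

The lower bound agrees with the large-margin limit of the replica-symmetric formula in [6]. That formula declines as $1/(n-1)$. Theorem 4 shows that a two-class task copied onto all readouts has a capacity that declines at least as fast as $1/n^2$ at fixed positive margin.

## 5 Discussion

For the classical perceptron, a fixed labelling below capacity fails with exponentially small probability, and the number of labellings can outweigh this. For the covariance perceptron, the failure probability in Proposition 1 is smaller than every exponential. The difference arises in Lemma 1. A covariance pattern constrains the relative sign of two weights only through a chain of entries that connects their inputs. A vector pattern with its label carries information on the sign of each weight separately, so no connecting path is needed.

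The argument produces a distribution of approximate solutions whose independent samples are nearly orthogonal, at loads arbitrarily close to capacity. This differs from the replica-symmetric picture, in which the solutions shrink to a single one up to sign.

Our results have several limits. They equate two capacities without determining their value, and the bound of $2.188$ patterns per synapse is below the value of about three found numerically in [6]. They give no efficient learning rule. They do not cover margins that vanish with $m$, or a number of outputs that grows with $m$. For $n\ge3$ we established a gap only for vanishing $\sigma_m$ and large margins. Whether it persists at small margin, and which word frequencies are hardest, remain open. By Theorem 1, both are now questions about random labels.

## 6 Appendix

Let $G^1,\dots,G^p$ be independent matrices from the Gaussian orthogonal ensemble (GOE), with variance one off the diagonal and two on it. Let $\mathcal O$ be the set of $n\times m$ matrices with orthonormal rows. On $\mathcal O$ the bias in (1) vanishes. We write $\mathcal E_\kappa(U;G)$ for the energy with $G$ in place of $\chi$, and $g$ for a standard Gaussian variable.

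### 6.1 Comparison with Gaussian patterns

**Lemma 3.** *For fixed $\kappa$ and $p=O(m)$, uniformly in the labelling,*

$$\mathbb E\min_{\mathcal O}\mathcal E_\kappa(U;\chi)\le\mathbb E\min_{\mathcal O}\mathcal E_\kappa(U;G)+o(m).$$

*Proof.* We use Lindeberg's method, as in [16]. The net argument for (3) bounds all moments of $\Lambda/\sqrt m$ in both ensembles. On $\mathcal O$, the energy and its Lipschitz constant are at most $C(m+\Lambda^2)$.

By rotation invariance, a Gaussian minimizer can be taken uniform on $\mathcal O$. With high probability it then lies in $\mathcal D=\{U\in\mathcal O:\max|U_{ik}|\le m^{-1/2}\log m\}$. Restricting the Gaussian minimum to a $1/m$-net $\mathcal N\subset\mathcal D$, of size $e^{O(m\log m)}$, thus changes its expectation by $o(m)$. Restricting the other minimum can only increase it.

Replace $x_+^2$ by $\phi(x)=\mathbb E(x+g/\log m)_+^2$. This function differs from $x_+^2$ by at most $(\log m)^{-2}$, and it satisfies $|\phi'|\le2\sqrt\phi$, $|\phi''|\le2$ and $|\phi'''|\le\log m$. Let $\ell^r(U)$ be the smoothed energy of pattern $r$. With $\gamma=(\log m)^2$, the free energy

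$$\Phi=-\gamma^{-1}\log\sum_{U\in\mathcal N}e^{-\gamma\sum_r\ell^r(U)}$$

is within $o(m)$ of the minimum over $\mathcal N$.

On $\mathcal N$, each pattern entry enters a readout with a coefficient of modulus at most $2(\log m)^2/m$. For $k\le3$, the $k$-th derivative of $\Phi$ in an entry of pattern $r$ is therefore bounded by

$$m^{-k}(\log m)^{C}\big\langle(1+\ell^r)^{3/2}\big\rangle,$$

where the brackets denote the Gibbs average. Removing the decreasing factor $e^{-\gamma\ell^r}$ from the Gibbs weights can only increase this average. The resulting measure is independent of pattern $r$. For each fixed $U$, all moments of $\ell^r(U)$ are bounded, also after taking the supremum over the interval in a Taylor remainder.

Now exchange the entries one at a time. The $O(m^3)$ off-diagonal entries have two matching moments, and each costs $m^{-3}(\log m)^{O(1)}$. The $O(m^2)$ diagonal entries have matching means, and each costs $m^{-2}(\log m)^{O(1)}$. The total change in $\mathbb E\Phi$ is $o(m)$. $\square$

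### 6.2 Second moment for a single readout

**Lemma 4.** *Let $n=2$ and $p=\lfloor\alpha m\rfloor$ with $0<\alpha<\alpha_*$. There is $\kappa>0$ such that $\mathbb E\min_{\mathcal O}\mathcal E_\kappa(U;G)=O(\log m)$ for every labelling.*

*Proof.* Since $-G^r$ has the law of $G^r$, we may take all labels positive. For $\kappa\ge0$ let $\psi_\kappa(x)$ be proportional to $x^{-1/2}1_{x>\kappa}$, with $\mathbb E\psi_\kappa(g)=1$. For standard Gaussians $g,g'$ with correlation $\rho\in(-1,1)$, Mehler's formula gives

$$k_\kappa(\rho):=\mathbb E\,\psi_\kappa(g)\psi_\kappa(g')=\sum_{j\ge0}a_j(\kappa)\rho^j,\qquad a_j(\kappa)=\frac{\big(\mathbb E\,\psi_\kappa(g)\mathrm{He}_j(g)\big)^2}{j!}.$$

Cramér's bound $|\mathrm{He}_j(x)|\le1.09\sqrt{j!}\,e^{x^2/4}$ justifies the termwise integration. It also shows that $a_j(\kappa)\to a_j(0)$ as $\kappa\to0$, uniformly in $j$.

Let $c_j=\mathbb E\,\psi_0(g)\mathrm{He}_j(g)$. Then $c_0=1$ and $c_1=\sqrt2\,\Gamma(3/4)/\Gamma(1/4)$, so that $b:=c_1^2=1/\alpha_*=0.2284\ldots$ The recursion $\mathrm{He}_{j+2}=x\mathrm{He}_{j+1}-(j+1)\mathrm{He}_j$ and an integration by parts give $c_{j+2}=-(j+\frac12)c_j$. Since $b(b+1)>1/4$,

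$$\frac{a_{j+2}(0)}{a_j(0)}=\frac{(j+\frac12)^2}{(j+1)(j+2)}\le\frac{(j+b)(j+b+1)}{(j+1)(j+2)} .$$

The right side is the corresponding ratio of Taylor coefficients of $(1-\rho)^{-b}$, and the first two coefficients agree. Hence $k_0(\rho)\le(1-\rho)^{-b}$ for $0\le\rho<1$.

Fix $b'$ with $b<b'<1/\alpha$. As $\kappa\to0$, we have $k_\kappa(\rho)\le k_0(\rho)+o(1)\rho$ on $[0,\frac12]$, because $a_0(\kappa)=1$. On $[\frac12,1)$ we have $k_\kappa\le(1+o(1))k_0$, because $\psi_\kappa\le(1+o(1))\psi_0$. For a small fixed $\kappa>0$ it follows that

$$k_\kappa(\rho)\le k_\kappa(|\rho|)\le(1-|\rho|)^{-b'}. \tag{10}$$

Consider the weighted volume of solutions $Z=\int_{\mathcal O}\prod_r\psi_\kappa(u_1^{\mathrm T}G^ru_2)\,dU$, with $dU$ the uniform probability measure. It has mean one. For two matrices with overlap $R=UU'^{\mathrm T}$, the readouts have correlation $\rho=R_{11}R_{22}+R_{12}R_{21}$. Since $|\rho|\le\frac12\|R\|_F^2$,

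$$\det(1-R^{\mathrm T}R)\le\big(1-\tfrac12\|R\|_F^2\big)^2\le(1-|\rho|)^2 .$$

The matrix $R$ is distributed as a $2\times2$ corner of a uniform orthogonal matrix. Its density on $\|R\|_{\rm op}<1$ is proportional to $\det(1-R^{\mathrm T}R)^{(m-5)/2}$ [17, Ch. 7]. Integrating over $\|R\|_F\le m^{-1/2}$ shows that the normalizing factor is $O(m^2)$. By (10), for large $m$,

$$\mathbb EZ^2\le Cm^2\sup_{|\rho|<1}(1-|\rho|)^{m-5-b'p}=Cm^2 .$$

So the minimal energy vanishes with probability at least $1/(Cm^2)$. Its square root is a $1$-Lipschitz function of the underlying standard Gaussian variables. By Gaussian concentration, this square root has mean $O(\sqrt{\log m})$ and variance at most one. $\square$

### 6.3 Weights for independent labels at large margin

We prove the lower bound in Theorem 4. Fix $0<t<2/\sqrt{n-1}$ and a large $\kappa$. Let $p$ be the largest multiple of $2^N$ not exceeding $t^2m/\kappa^2$, and let $\zeta$ contain all words equally often. The label sequences of different readouts are then orthogonal. Therefore

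$$G^r=\sqrt{m/p}\,\sum_{i<j}\zeta^r_{ij}H^{ij}+\tilde G^r,\qquad H^{ij}=(pm)^{-1/2}\sum_r\zeta^r_{ij}G^r . \tag{11}$$

The matrices $\sqrt m\,H^{ij}$ are independent GOE matrices. The family $\tilde G$ is independent of them, and each $\tilde G^r$ is $\sqrt{1-N/p}$ times a GOE matrix.

Let $E_{ij}=e_ie_j^{\mathrm T}+e_je_i^{\mathrm T}$ and $\mathbf H=\sum_{i<j}E_{ij}\otimes H^{ij}$. By Voiculescu's theorem [18, Thm 5.4.2], the normalized trace of a product of the $H^{ij}$ converges in probability to the number of noncrossing pairings of equal factors. Since $\sum_{i<j}E_{ij}^2=(n-1)1_n$, the spectral moments of $\mathbf H$ converge to those of the semicircle law $\mu$ of radius $2\sqrt{n-1}$. Choose a polynomial $\varphi$ with

$$\int\varphi^2\,d\mu=1,\qquad\int x\,\varphi^2\,d\mu=(n-1)t',\qquad t'>t .$$

Set $(w_1,\dots,w_n)=m^{-1/2}\varphi(\mathbf H)\,\xi$, where $\xi=(\xi_1,\dots,\xi_n)$ is an independent standard Gaussian vector in $\mathbb R^{nm}$.

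The quantities $w_i\cdot w_j$ and $w_i^{\mathrm T}H^{kl}w_j$ are quadratic forms in $\xi$. Their conditional means are normalized traces of polynomials in the $H^{ij}$, and their conditional variances are $O(1/m)$ with high probability. So they converge in probability to constants.

The construction is invariant under permutations of the outputs. It is also invariant under $(\xi_i,H^{ij})\mapsto(s_i\xi_i,s_is_jH^{ij})$ with $s_i=\pm1$, which sends $w_i$ to $s_iw_i$. Together with $|w|^2\to n$ and $w^{\mathrm T}\mathbf Hw\to n(n-1)t'$, this determines the limits:

$$w_i\cdot w_j\to\delta_{ij},\qquad w_i^{\mathrm T}H^{kl}w_j\to t'\,1_{\{k,l\}=\{i,j\}} .$$

Orthonormalizing the $w_i$ gives a matrix $U\in\mathcal O$ with the same limits. By (11), with high probability,

$$\zeta^r_{ij}\,u_i^{\mathrm T}G^ru_j\ge\kappa+\zeta^r_{ij}\,u_i^{\mathrm T}\tilde G^ru_j\qquad\text{for all }r\text{ and }i<j .$$

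The last term has second moment at most one. The exceptional event contributes $o(m)$ to the expected energy, by the moment bounds in Section 6.1. Lemma 3 now gives

$$\mathbb E\min_{\mathcal O}\mathcal E_\kappa(U;\chi)\le Np+o(m)\le4Nm/\kappa^2+o(m).$$

Fix $\delta=\theta\in(0,1)$, and take $\varepsilon$ from Proposition 1 with $\bar\alpha=K=1$. This $\varepsilon$ does not depend on $\kappa$ or $\beta$, so Markov's inequality gives (2) once $\kappa$ is large. With $m'\ge(1+\theta)m$ inputs, $\zeta$ is therefore stored with margin $(\kappa-\theta)/(1+\theta)$ with high probability.

A uniformly random labelling that is shorter than $\zeta$ by a fixed factor is, with high probability, a rearranged part of $\zeta$. Hence

$$\liminf_{\kappa\to\infty}\kappa^2\alpha_{\rm rand}(\kappa)\ge t^2/(1+\theta)^3 .$$

Letting $\theta\to0$ and $t\to2/\sqrt{n-1}$ completes the proof. $\square$
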